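# Kronecker strategies are not optimal for Kronecker workloads under Laplace noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The High-Dimensional Matrix Mechanism (HDMM) can answer a Kronecker product workload by optimizing one strategy per attribute and multiplying the results. With Gaussian noise this loses nothing. We ask whether the same holds with Laplace noise, and settle the question for powers of workloads of full column rank. If the columns of $W$ are orthogonal, a product strategy is optimal for $W^{\otimes d}$. In every other case, all product strategies are worse than the optimum by a factor exponential in $d$. This includes prefix queries, range queries and data cubes, and the factor can exceed the cube root of the domain size. We also determine the exact error exponent of marginal strategies on data cubes, and show that they too are exponentially suboptimal. Finally, we give a lower bound that multiplies across attributes and limits the loss on range queries to $O(\log\log n)$ per attribute.

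## 1 Introduction

Statistical agencies publish tables that cross many attributes, such as age ranges by income brackets by household type. The matrix mechanism [2] releases such a *workload* under differential privacy by measuring a set of *strategy* queries with noise and reconstructing the answers from them. Its error depends on the strategy, and the search for a good one becomes infeasible as attributes are added.

McKenna, Miklau, Hay and Machanavajjhala [1] make the search tractable by restricting it. Their operator $\mathsf{OPT}_\otimes$ considers only Kronecker products, and their operator $\mathsf{OPT}_{\mathsf M}$ considers only weighted marginals. They support the first restriction by showing that a product strategy is optimal whenever every factor of the workload attains the SVD lower bound [3]. Under Laplace noise, however, their strategies remain well above that bound.

This suggests a question that we have not found in the literature. *If every one-attribute problem is solved exactly, is the product of the solutions optimal under Laplace noise?* The one-attribute optimum is unknown even for prefix queries, so an answer must compare against a strategy that we cannot write down.

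### Overview of approach and contributions

- **A dichotomy.** For $W$ of full column rank, product strategies are optimal for all powers of $W$ exactly when the columns of $W$ are orthogonal. Otherwise they are exponentially suboptimal, even if attributes may first be merged into groups of any fixed size (Theorem 1, Corollary 1).
- **Data cubes.** We find the error of the best marginal strategy up to a polynomial in $d$, and beat it exponentially (Theorem 2). On one weighted cube with $N$ cells, product strategies lose a factor of at least $N^{1/3}$ (Corollary 2).
- **A limit on the loss.** We strengthen the SVD bound for Laplace noise while preserving its product rule. For each fixed $d$, this identifies the optimal mean squared error on $d$-dimensional range queries as $(\log n)^{3d-o(1)}$ (Theorem 3, Corollary 3).

### Organization

Section 2 gives background. Section 3 presents the dichotomy, Section 4 treats data cubes, and Section 5 gives the lower bound. Sections 6 and 7 discuss related work and limitations. The remaining proofs are in the appendix.

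## 2 Background

### 2.1 Workloads and strategies

A workload is a nonzero matrix $W\in\mathbb R^{m\times n}$ with one row per query and one column $w_x$ per domain element. We write $I$ for Identity, $T$ for Total (a row of ones), and $J=T^\top T$. The sensitivity $\|A\|_{\mathcal L}$ is the largest $L_1$ norm of a column of $A$.

A strategy $A$ *supports* $W$ if $WA^+A=W$. With Laplace noise, its expected total squared error is then $2/\epsilon^2$ times $\|A\|_{\mathcal L}^2\|WA^+\|_F^2$ [2]. We drop the factor $2/\epsilon^2$ and call the rest the *error*.

### 2.2 Optimal error

Among all solutions of $BA=W$, the reconstruction matrix $B=WA^+$ has the least Frobenius norm. The least error of any strategy is therefore the following quantity.

**Definition 1 (Optimal error).**
$$\mathcal E(W)=\min\{\|B\|_F^2 : W=BA,\ \|A\|_{\mathcal L}\le1\},$$
where $A$ may have signed entries and any finite number of rows.

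**Proposition 1 (Basic rules).** *The minimum is attained, and the following hold.*

- (a) *$\mathcal E(W)$ depends only on $W^\top W$. It is unchanged by permuting, negating or duplicating columns, and does not increase when rows or columns are deleted.*
- (b) *$\mathcal E(W)\le\|W\|_F^2$ and $\mathcal E(BA)\le\mathcal E(B)\|A\|_{\mathcal L}^2$.*
- (c) *For matrices placed side by side, $\mathcal E([W_1\ W_2])\le\mathcal E(W_1)+\mathcal E(W_2)$.*
- (d) *$\mathcal E^{1/3}$ is subadditive under matrix addition, and hence under vertical stacking.*
- (e) *The least error of a product strategy $A_1\otimes\dots\otimes A_d$ on $W_1\otimes\dots\otimes W_d$ is $\prod_i\mathcal E(W_i)$.*

By (e), $\mathcal E$ is submultiplicative, so Fekete's lemma gives the optimal error per attribute:
$$\mathcal E_\infty(W)=\lim_{d\to\infty}\mathcal E(W^{\otimes d})^{1/d}=\inf_d\,\mathcal E(W^{\otimes d})^{1/d}.$$
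Product strategies are optimal for every power of $W$ exactly when $\mathcal E_\infty(W)=\mathcal E(W)$.

## 3 Optimizing product workloads with non-product strategies

**Theorem 1 (Dichotomy).** *Let $W$ have linearly independent columns. If they are pairwise orthogonal, then Identity is optimal for every $W^{\otimes d}$. Otherwise,*
$$\mathcal E_\infty(W)<\mathcal E(W).$$

A workload with orthogonal columns has the Gram matrix of a weighted histogram. The second case therefore covers Prefix, AllRange, and Identity stacked with Total, for every $n\ge2$.

The theorem extends to unequal factors by grouping the equal ones. It also applies to each $W^{\otimes k}$ in place of $W$, giving $\mathcal E_\infty(W)<\mathcal E(W^{\otimes k})^{1/k}$. With Proposition 1(e), these observations prove the following.

**Corollary 1.** *Fix a finite collection of workloads whose columns are independent but not pairwise orthogonal.*

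- (a) *There are $C$ and $\gamma<1$ such that $\mathcal E(W_1\otimes\dots\otimes W_d)\le C\gamma^d\prod_i\mathcal E(W_i)$ for all $W_1,\dots,W_d$ in the collection.*
- (b) *For each $W$ in the collection and each fixed $k$, strategies that factor over groups of at most $k$ attributes are exponentially suboptimal on $W^{\otimes d}$.*

To prove the theorem, we take an unknown optimal factorization $W=BA$ and improve its powers. The method depends on whether $B$ has orthogonal columns.

### 3.1 Measuring a random sample of queries

Suppose a 0/1 strategy has $r$ ones in each row and column, so that its sensitivity contributes a factor $r^2$ to the error. We can measure a random $r^{-1/2}$ fraction of its queries, and remove the resulting bias with a separate Identity measurement. Both parts contribute a factor of about $r^{3/2}$.

In high dimensions, this in effect replaces the $L_1$ norm of a strategy column by its $L_{4/3}$ norm. Blurring Identity by a small amount $t$ then costs only $O(t^{4/3})$. If two columns are correlated, it shrinks the reconstruction matrix by an amount linear in $t$.

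**Lemma 1 (Sampling).**

- (a) *If $U$ consists of two unit columns with inner product $\rho>0$, then for $0<t<1$,*
$$\mathcal E_\infty(U)\le 2\,\frac{1-2\rho t+t^2}{(1-t^2)^2}\,(1+t^{4/3})^{3/2}.$$
- (b) *If a matrix $B$ has two non-orthogonal columns, then $\mathcal E_\infty(B)<\|B\|_F^2$.*

### 3.2 Regrouping queries

Lemma 1 gives nothing when the reconstruction is orthogonal, as it can be for Fourier strategies. For that case we first replace worst-case sensitivity by an average.

**Definition 2 (Average cost).** For a distribution $\mu$ on the columns of $W$, the cost of a term $ba^\top$ is $(\|b\|_2\,\mathbb E_{x\sim\mu}|a(x)|)^{2/3}$. Let $\nu_\mu(W)$ be the infimum of the total cost over finite decompositions $W=\sum_jb_ja_j^\top$.

**Lemma 2 (Averaging).** *Let $\lambda>0$. Suppose that for every $\mu$ there is a $k$ with $\nu_{\mu^k}(W^{\otimes k})<\lambda^k$, where $\mu^k$ is the product distribution. Then $\mathcal E_\infty(W)<\lambda^3$.*

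Average cost is additive over terms, so it suffices to save on any group of terms, however small its share. We use the terms of $(BA)^{\otimes k}$ in which every row of $A$ occurs equally often. Their sum is cheaper to answer through Identity than term by term.

**Lemma 3 (Regrouping).** *Let $W=BA$, where $A$ is invertible, $\|A\|_{\mathcal L}\le1$, and $B$ has nonzero orthogonal columns. Suppose the columns of $W$ are not pairwise orthogonal. Then for every $\mu$ there is a $k$ with $\nu_{\mu^k}(W^{\otimes k})<\|B\|_F^{2k/3}$.*

## 4 Optimizing data cubes

For an attribute of size $n\ge2$ and a weight $c>0$, let
$$W_{n,c}=\begin{bmatrix}I\\ cT\end{bmatrix}.$$
The *data cube* $W_{n,c}^{\otimes d}$ contains every $k$-way marginal with weight $c^{d-k}$. Taking $c=1$ gives the All Marginals workload of [1].

Theorem 1 rules out product strategies here, but HDMM also searches over marginal strategies. Let $\mathcal E_{\mathsf M}$ denote the infimum of the error over that class.

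**Theorem 2 (Marginal strategies).** *Let*
$$\psi=\begin{cases}n(1+c^2)&\text{if }c^2\le n^{-1/2},\\[3pt] \dfrac1n\Big[(nc^2+1)^{1/3}+(n-1)^{1/3}(\sqrt n-1)^{2/3}\Big]^3&\text{otherwise.}\end{cases}$$
*Then $\psi^d\le\mathcal E_{\mathsf M}(W_{n,c}^{\otimes d})\le(d+1)^6\psi^d$ for every $d$, while $\mathcal E_\infty(W_{n,c})<\psi$.*

To quantify the loss of product strategies, we need one exact optimum.

**Lemma 4 (Binary attributes).** *If $c^2\le15$, then Identity is optimal for $W_{2,c}$, so $\mathcal E(W_{2,c})=2(1+c^2)$.*

For $n=2$ and $c^2=15$ we have $\psi<25.28$, and $32/25.28>2^{1/3}$. This gives a polynomial separation.

**Corollary 2.** *For all large $d$, every product strategy for $W_{2,\sqrt{15}}^{\otimes d}$ has at least $N^{1/3}$ times the optimal error, where $N=2^d$.*

**Example 1 (Two attributes suffice).** Let $W=W_{2,\sqrt{15}}$. Every product strategy for $W\otimes W$ has error at least $32^2=1024$. The Gram matrix of $W\otimes W$ has eigenvalue $961$ on the all-ones vector, and its other eigenvalues are $31,31,1$. Measuring the total with weight $3/5$ and each of the four cells with weight $2/5$ gives error
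$$\frac{961}{1.6}+\frac{63}{0.16}=994.375.$$

**Example 2 (Error per attribute).** The table lists the base of the exponential growth of the error for two binary cubes. The entry $3.936$ comes from Lemma 1(a) with $\rho=1/2$ and $t=1/20$.

| Workload | Product strategies | Marginal strategies | All strategies | SVD bound |
|---|---|---|---|---|
| $c^2=1$ | $4$ | $\approx3.988$ | $<3.936$ | $\approx3.732$ |
| $c^2=15$ | $32$ | $\psi\approx25.266$ | $<\psi$ | $\approx21.568$ |

## 5 Lower bounds on error

The SVD bound is the same for Laplace and Gaussian noise, so it cannot detect the extra cost of $L_1$ sensitivity. We now give a bound that can.

Write $\|X\|_{S_p}=(\sum_k\sigma_k(X)^p)^{1/p}$, where the $\sigma_k$ are singular values. For a matrix $F$ with $n$ rows, let
$$\|F\|_{2\to q}=\max_{\|y\|_2=1}\Big(\frac1n\sum_x|(Fy)_x|^q\Big)^{1/q}.$$

**Theorem 3 (Product lower bound).** *Let $2\le q<\infty$ and $1/p=3/2-1/q$. For a workload with $n$ columns, define*
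$$\mathrm{LB}_q(W)=\sup_{F\ne0}\frac{\|WF/n\|_{S_p}^2}{\|F\|_{2\to q}^2}.$$
*Then $\mathcal E(W_1\otimes\dots\otimes W_d)\ge\prod_i\mathrm{LB}_q(W_i)$.*

The choice $q=2$, $F=I$ recovers the SVD bound, which gives $\Theta(\log^2n)^d$ per query for $d$-dimensional ranges. Larger $q$ supplies almost all of the missing logarithm in each attribute.

**Corollary 3 (Range queries).** *Let $W$ be Prefix or AllRange on $n\ge100$ values, with $m$ queries. For every $d$,*
$$\Big(\frac{\ln^3n}{215\ln\ln n}\Big)^d\le\frac{\mathcal E(W^{\otimes d})}{m^d}\le\frac{\mathcal E(W)^d}{m^d}\le\Big(2(\lceil\log_2n\rceil+1)^3\Big)^d.$$
*In particular, $1<\mathcal E(W)/\mathcal E_\infty(W)\le O(\log\log n)$.*

## 6 Related work

**Gaussian noise.** Semidefinite duality expresses the optimal Gaussian error as $\max_\mu\|W\operatorname{diag}(\mu)^{1/2}\|_{S_1}^2$ (see [4]). Taking product distributions shows that product strategies are always optimal in that setting. Optimal Gaussian strategies for marginals appear in [5, 6], and [7] treats broader workloads.

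**Laplace noise.** Arkhipov and Kalinin [8] improve the strategies for one-dimensional prefix queries and solve the $2\times2$ case. Bhowmik and Hasan [9] prove the tight order $\log^3n$, and nearly tight bounds appear in [10, 11]. For $d=1$, Corollary 3 is weaker than [9] by a factor of order $\log\log n$. Its contribution is the case $d\ge2$.

For uniform $\mu$, Definition 2 is the $2/3$-nuclear cost used for lower bounds in [9, 10], and [10] also uses Schatten quasi-norms. The cube-root budget rule in Proposition 1(d) is standard [1, 12]. Answering marginals from a covering design, as we do for Theorem 2, is the idea behind PriView [13].

**Kronecker powers in other models.** The closest results in spirit concern depth-two linear circuits, where powers of a fixed circuit can be improved by rebalancing [14, 15]. Those works count nonzero entries and allow large coefficients, so their bounds do not control our error. Lemma 2 is an analogue of their rebalancing and hole-fixing arguments. Corollary 1(b) resembles the theorem of Coppersmith and Winograd [16] that no single algorithm attains the exponent of matrix multiplication. The sampling in Lemma 1 is a form of Maurey's empirical method, followed by an exact correction.

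## 7 Discussion and conclusions

Under Laplace noise, both the product and the marginal search spaces of HDMM exclude the optimum on workloads they were designed for. Better numerical optimization within those spaces cannot remove this loss. For long range queries, however, Corollary 3 shows that most of the asymptotic gap to the SVD bound is looseness of the bound.

These results concern Laplace matrix mechanisms, not all private algorithms. The general gain in Theorem 1 may be tiny and may require large $d$, and we make no empirical claim.

Two questions remain open. For rank-deficient workloads, Lemma 1 gives the same exponential gain unless every optimal reconstruction matrix has orthogonal columns, and we have not classified that case. We also do not know whether the loss on just two large attributes can be unbounded.

## Appendix: Missing proofs

### Proof of Proposition 1

The constraint says that each $w_x$ lies in the convex hull of the columns of $B$ and their negatives. By Carathéodory's theorem, $n(m+1)$ columns suffice. Compactness then gives a minimizer.

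For (a), both the support condition and $\|WA^+\|_F$ depend only on $W^\top W$. Column operations on $W$ can be applied to $A$, and row deletions to $B$. For (b), use Identity, or compose factorizations.

For (c) and (d), take optimal factorizations $W_i=B_iA_i$. For (c), use $[B_1\ B_2]$ with a block-diagonal strategy. For (d), stack $\theta_1A_1$ and $\theta_2A_2$ with $\theta_1+\theta_2=1$. The error is at most $\sum_i\mathcal E(W_i)/\theta_i^2$, and we choose $\theta_i\propto\mathcal E(W_i)^{1/3}$.

For (e), the row space of a Kronecker product is the tensor product of the row spaces. Hence $\bigotimes A_i$ supports $\bigotimes W_i$ exactly when each $A_i$ supports $W_i$. The pseudoinverse and both norms factor, as in [1]. ∎

### Proof of Lemma 1

**(a)** Let $R=\begin{pmatrix}1&t\\t&1\end{pmatrix}$. Both columns of $UR^{-1}$ have squared norm
$$\kappa=\frac{1-2\rho t+t^2}{(1-t^2)^2}.$$
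Put $C=(UR^{-1})^{\otimes d}$. Let $S_k$ be the 0/1 matrix indicating the pairs in $\{0,1\}^d$ at Hamming distance $k$. Then
$$U^{\otimes d}=CR^{\otimes d}=\sum_{k=0}^dt^k\,CS_k.$$

Fix $k$ and put $r=\binom dk$. Let $\Xi$ be diagonal, with independent Bernoulli entries of mean $r^{-1/2}$. For every outcome,
$$CS_k=\sqrt r\,(C\Xi)(\Xi S_k)+Z,\qquad Z=C(I-\sqrt r\,\Xi)S_k.$$
The diagonal entries of $I-\sqrt r\,\Xi$ are independent and centered, with variance at most $\sqrt r$. Each row of $S_k$ has $r$ ones. Therefore
$$\mathbb E\|C\Xi\|_F^2=(2\kappa)^dr^{-1/2},\qquad \mathbb E\|Z\|_F^2\le(2\kappa)^dr^{3/2}.$$

A column sum $Y$ of $\Xi S_k$ is binomial with mean $\sqrt r\ge1$, so $\mathbb E\,2^Y\le e^{\sqrt r}$. It follows that $\Pr[Y\ge6d\sqrt r]\le e\,2^{-6d}$. The probability that this happens in some column is at most $e\,2^{-5d}<1/3$.

By Markov's inequality, some outcome has $\|\Xi S_k\|_{\mathcal L}\le6d\sqrt r$ and both squared Frobenius norms at most three times their means. By Proposition 1(b), the two summands have optimal errors at most $108d^2(2\kappa)^dr^{3/2}$ and $3(2\kappa)^dr^{3/2}$.

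Proposition 1(d) now gives
$$\mathcal E(U^{\otimes d})^{1/3}\le O(d^{2/3})\,(2\kappa)^{d/3}\sum_{k=0}^d\Big[\binom dk t^{4k/3}\Big]^{1/2}.$$
Each bracket is at most $(1+t^{4/3})^d$. Cubing and taking $d$-th roots proves (a).

**(b)** After a sign change, two columns $b_1,b_2$ have positive inner product. Let $U$ consist of their normalizations. The bound in (a) is $2(1-2\rho t+O(t^{4/3}))$, so $\mathcal E_\infty(U)<2$. Hence $\mathcal E(U^{\otimes k})<\binom k{k/2}$ for some even $k$.

Consider the columns of $B^{\otimes k}$ with $k/2$ factors $b_1$ and $k/2$ factors $b_2$. They contribute $\binom k{k/2}(\|b_1\|\|b_2\|)^k$ to $\|B\|_F^{2k}$. They form a submatrix of $(\|b_1\|\|b_2\|)^{k/2}U^{\otimes k}$, so their optimal error is strictly less than that contribution. Use Identity on the other columns. Proposition 1(c) gives $\mathcal E(B^{\otimes k})<\|B\|_F^{2k}$. ∎

### Proof of Lemma 2

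The cost of a fixed decomposition of $W^{\otimes k}$ is continuous in $\mu$. By compactness of the simplex, there are $0<\lambda_0<\lambda$ and $K$ such that every $\mu$ has some $k\le K$ with $\nu_{\mu^k}(W^{\otimes k})<\lambda_0^k$.

Costs multiply under Kronecker products, and $\nu_\mu(W)\le\sum_x\|w_x\|^{2/3}$ for all $\mu$. Splitting $d$ into blocks of size $k$ and a remainder therefore gives a constant $C$ with
$$\nu_{\mu^d}(W^{\otimes d})<C\lambda_0^d\qquad\text{for all }\mu,d.$$

Partition the column indices $[n]^d$ by their empirical distribution. There are at most $(d+1)^n$ classes. The class $X$ with empirical distribution $\mu$ satisfies $\mu^d(X)\ge(d+1)^{-n}$ [17], and $\mu^d$ is constant on $X$.

For this $\mu$, take a decomposition with term costs $t_j$ and total cost $\nu\le C\lambda_0^d$. Discard terms of zero cost, which vanish on $X$. Rescale the two factors of each remaining term so that $\mathbb E_{\mu^d}|a_j|=t_j$. Then $\|b_j\|^2=t_j$.

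The resulting factors satisfy $\|B\|_F^2=\nu$, and the mean $L_1$ norm of the columns of $A$ over $X$ is at most $(d+1)^n\nu$. By Markov's inequality, there is $X_0\subseteq X$ with $|X_0|\ge|X|/2$ on which these norms are at most $2(d+1)^n\nu$. The columns of $W^{\otimes d}$ indexed by $X_0$ thus have optimal error at most $4(d+1)^{2n}\nu^3$.

Permuting the $d$ attributes preserves inner products between columns and acts transitively on $X$. A random image of $X_0$ therefore has the same optimal error and contains any given element of $X$ with probability at least $1/2$. By a union bound, some $\lfloor d\log_2n\rfloor+1$ images cover $X$.

Summing over images and classes with Proposition 1(c) gives $\mathcal E(W^{\otimes d})\le\operatorname{poly}(d)\,\lambda_0^{3d}$. ∎

### Proof of Lemma 3

Let $b_j$ be the columns of $B$ and $a_j^\top$ the rows of $A$, for $j\in[n]$. Put $\alpha_j=\mathbb E_\mu|a_j|$ and $t_j=(\|b_j\|\alpha_j)^{2/3}$. Since $\sum_j\alpha_j\le1$, Hölder's inequality gives
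$$\sum_jt_j\le\Big(\sum_{j:\alpha_j>0}\|b_j\|^2\Big)^{1/3}\le\|B\|_F^{2/3}.$$
If some $\alpha_j=0$, the last inequality is strict and $k=1$ works.

Otherwise let $Q_{jx}=\mu(x)|a_j(x)|/\alpha_j$. Every row of this $n\times n$ matrix sums to one. Writing $Q_x$ for its columns, concavity gives
$$\beta:=\sum_x\|Q_x\|_2^{2/3}\le\sum_x\|Q_x\|_1^{2/3}\le n.$$
If $\beta=n$, every column of $Q$ has exactly one nonzero entry, and so does every column of $A$. These entries lie in distinct rows because $A$ is invertible. The columns of $W$ would then be orthogonal. Hence $\beta<n$.

Let $k$ be a multiple of $n$. The product decomposition
$$W^{\otimes k}=\sum_{\mathbf j\in[n]^k}b_{\mathbf j}a_{\mathbf j}^\top$$
has cost at most $\|B\|_F^{2k/3}$. Let $H$ be the set of strings containing each symbol $k/n$ times, so that $|H|\ge n^k/(k+1)^n$. Every term indexed by $H$ has the same cost $\tau=\prod_jt_j^{k/n}>0$.

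Let $V$ be the sum of these terms, with columns $v_{\mathbf x}$. The vectors $b_{\mathbf j}$ are orthogonal, so
$$\mu^k(\mathbf x)^2\|v_{\mathbf x}\|^2=\tau^3\sum_{\mathbf j\in H}\prod_{i=1}^kQ_{j_ix_i}^2\le\tau^3\prod_{i=1}^k\|Q_{x_i}\|_2^2.$$
Taking cube roots and summing shows that the decomposition $V=\sum_{\mathbf x}v_{\mathbf x}e_{\mathbf x}^\top$ costs at most $\tau\beta^k$. For large $k$ this is less than $\tau|H|$. Substituting it for the terms in $H$ strictly lowers the total cost. ∎

### Proof of Theorem 1

Suppose the columns of $W$ are orthogonal, and put $u_x=w_x/\|w_x\|$. If $W=BA$ with $\|A\|_{\mathcal L}\le1$, then $\|w_x\|\le\max_j|\langle u_x,b_j\rangle|$. Bessel's inequality gives
$$\|W\|_F^2\le\sum_{x,j}\langle u_x,b_j\rangle^2\le\|B\|_F^2.$$
Thus Identity is optimal. The same argument applies to each $W^{\otimes d}$.

Now suppose they are not orthogonal. Take an optimal factorization with $B=WA^+$, and delete the zero columns of $B$ together with the corresponding rows of $A$.

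If $B$ has two non-orthogonal columns, Proposition 1(b) and Lemma 1(b) give
$$\mathcal E_\infty(W)\le\mathcal E_\infty(B)<\|B\|_F^2=\mathcal E(W).$$

Otherwise the columns of $B$ are nonzero and orthogonal. They lie in the column space of $W$ and span it, so there are exactly $n$ of them. Hence $A$ is square and invertible. Lemmas 3 and 2 give $\mathcal E_\infty(W)<\|B\|_F^2=\mathcal E(W)$. ∎

### Proof of Theorem 2

**Normalization.** Let $V=\sqrt{n/(n-1)}\,(I-J/n)$, which has unit columns, and let $D_s$ stack $T$ on $s^{3/2}V$. Then $W_{n,c}$ has the Gram matrix of $(c^2+1/n)^{1/2}D_s$, where $s^3=(n-1)/(nc^2+1)<n-1$.

Put $s_*=(\sqrt n-1)^{1/3}$. It suffices to prove the theorem for $D_s$, with $\psi$ replaced by
$$\psi_s=\begin{cases}n(1+s^3)&\text{if }s\ge s_*,\\(1+ss_*^2)^3&\text{if }s<s_*.\end{cases}$$
For $S\subseteq[d]$, let $V_S$ be the Kronecker product with factor $V$ on $S$ and $T$ elsewhere. Then $D_s^{\otimes d}$ is the stack of the matrices $s^{3|S|/2}V_S$. Their row spaces are mutually orthogonal, and $\|V_S\|_F^2=n^d$.

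**Lower bound for marginal strategies.** Give the marginal on $G\subseteq[d]$ weight $\theta_G\ge0$, normalized so that the sensitivity $\sum_G\theta_G$ is one. On the row space of $V_S$, the Gram matrix of the strategy has eigenvalue $n^dg_S$, where
$$g_S=\sum_{G\supseteq S}\theta_G^2\,n^{-|G|}.$$
The error is therefore $\sum_Ss^{3|S|}/g_S$.

Choose $z_0\in[0,1]$, and put $z_1=\sqrt n-z_0$ and $z_S=z_1^{|S|}z_0^{d-|S|}$. Subadditivity of the square root gives
$$\sum_Sz_S\sqrt{g_S}\le\sum_G\theta_G\,n^{-|G|/2}(z_0+z_1)^{|G|}z_0^{d-|G|}\le1.$$
By Hölder's inequality, the error is at least
$$\Big(\sum_Ss^{|S|}z_S^{2/3}\Big)^3=\big(z_0^{2/3}+sz_1^{2/3}\big)^{3d}.$$
Taking $z_0=\min\{1,\sqrt n/(1+s^3)\}$ gives $\psi_s^d$.

**Upper bounds for $s\ge s_*$.** Identity is a marginal strategy, and its error is $\|D_s\|_F^{2d}=\psi_s^d$. Distinct columns of $D_s$ have inner product $1-s^3/(n-1)>0$, so Lemma 1(b) gives $\mathcal E_\infty(D_s)<\psi_s$.

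**Upper bounds for $s<s_*$.** Let $\Phi$ denote either $\mathcal E^{1/3}$ or $\mathcal E_{\mathsf M}^{1/3}$. Neither increases when rows are deleted or Total factors are appended. Both are subadditive under stacking. For marginal strategies, this follows from the proof of Proposition 1(d) by merging repeated marginals and adding their weights, which preserves sensitivity and only enlarges the Gram matrix.

Let $Z_k$ stack the $V_S$ with $|S|=k$. For $k\le b\le d$, a random $b$-set contains a given $k$-set with probability $\pi_b=\binom bk/\binom dk$. Since $\binom dke^{-d}<1$, some $\lceil d/\pi_b\rceil\le(d+1)/\pi_b$ sets of size $b$ cover all $k$-sets.

The rows of $s_*^{3k/2}Z_k$ covered by one such set are rows of $D_{s_*}^{\otimes b}$ on that set, with Total elsewhere. Subadditivity yields
$$\pi_b\,s_*^k\,\Phi(Z_k)\le(d+1)\,\Phi(D_{s_*}^{\otimes b}).$$
This also holds for $b<k$, where $\pi_b=0$.

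Put $\eta=s/s_*$ and average over $b\sim\mathrm{Binomial}(d,\eta)$, for which $\mathbb E\,\pi_b=\eta^k$. Summing over $k$ gives
$$\Phi(D_s^{\otimes d})\le\sum_ks^k\,\Phi(Z_k)\le(d+1)^2\,\mathbb E_b\,\Phi(D_{s_*}^{\otimes b}).$$

For marginal strategies, Identity gives $\Phi(D_{s_*}^{\otimes b})\le n^{b/2}$. The expectation is then at most $(1-\eta+\eta\sqrt n)^d=\psi_s^{d/3}$.

For unrestricted strategies, the case $s=s_*$ gives $\Phi(D_{s_*}^{\otimes b})\le Cr^b$ for some $C$ and $r<\sqrt n$. Hence $\mathcal E_\infty(D_s)\le(1-\eta+\eta r)^3<\psi_s$. ∎

### Proof of Lemma 4

Scale the two columns to unit vectors $u_0,u_1$. Their inner product is $\rho=c^2/(1+c^2)\le15/16$. Suppose a factorization with $\|A\|_{\mathcal L}\le1$ has $\|B\|_F^2<2$. Its longest column $b$ has norm $R\ge1$, and every other column has norm less than $\sqrt{2-R^2}\le1$.

We have $\langle u_0,b\rangle^2+\langle u_1,b\rangle^2\le(1+\rho)R^2$. So one of the two vectors, say $u$, satisfies $|\langle u,b\rangle|\le\zeta R$, where $\zeta^2=31/32$.

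Write $u=\pm\lambda b+v$, with $0\le\lambda\le1$ and $\|v\|\le(1-\lambda)\sqrt{2-R^2}$. Here $\lambda>0$, because all other columns are shorter than $u$. Comparing the two estimates of $\|v\|^2$ and using $1+2\lambda^2\ge2\sqrt2\lambda$ gives
$$\begin{aligned}0&\ge1-2\lambda\zeta R+\lambda^2R^2-(1-\lambda)^2(2-R^2)\\&=(R^2-1)(1+2\lambda^2)+2\lambda(2-R^2-\zeta R)\\&\ge2\lambda\big[(\sqrt2-1)R^2-\zeta R+2-\sqrt2\big].\end{aligned}$$
The bracket has discriminant $31/32-(12\sqrt2-16)<0$, so it is positive. This is a contradiction. ∎

### Proof of Theorem 3

Let $W=BA$ with $\|A\|_{\mathcal L}\le1$, and normalize $\|F\|_{2\to q}=1$. Put $\alpha_j=\|a_j\|_1/n$, so that $\sum_j\alpha_j\le1$. Let $q'=q/(q-1)$. Every entry of $A$ has absolute value at most one, so Hölder's inequality gives
$$\|F^\top a_j/n\|_2\le\Big(\frac1n\sum_x|a_j(x)|^{q'}\Big)^{1/q'}\le\alpha_j^{1/q'}.$$

For $0<p\le1$, we have $\|X+Y\|_{S_p}^p\le\|X\|_{S_p}^p+\|Y\|_{S_p}^p$ [18]. Since $p/2+p/q'=1$, this and Hölder's inequality give
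$$\|WF/n\|_{S_p}^p\le\sum_j\|b_j\|^p\alpha_j^{p/q'}\le\|B\|_F^p.$$
Thus $\mathcal E(W)\ge\mathrm{LB}_q(W)$.

For a product workload, use $F=\bigotimes F_i$. Singular values multiply, so it remains to check that $\|F_1\otimes F_2\|_{2\to q}\le\|F_1\|_{2\to q}\|F_2\|_{2\to q}$. For $y=\sum_ie_i\otimes y_i$, apply the bound for $F_1$ with the second index fixed, and then the triangle inequality in $L_{q/2}$:
$$\|(F_1\otimes F_2)y\|_{L_q}^2\le\|F_1\|_{2\to q}^2\Big\|\sum_i(F_2y_i)^2\Big\|_{L_{q/2}}\le\|F_1\|_{2\to q}^2\|F_2\|_{2\to q}^2\|y\|_2^2.$$
Here the $L_q$ and $L_{q/2}$ norms use uniform probability measures. ∎

### Proof of Corollary 3

The binary hierarchy has $h=\lceil\log_2n\rceil+1$ levels, and every range is a disjoint union of at most $2h$ nodes. Hence $\mathcal E(W)\le2mh^3$.

For the lower bound we use the standard singular value decompositions, in which $k$ ranges from $1$ to $n$.

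- Prefix has right singular vectors $\cos((x-\frac12)\vartheta_k)$ and singular values $1/(2\sin(\vartheta_k/2))$, where $\vartheta_k=(2k-1)\pi/(2n+1)$.
- AllRange has right singular vectors $\sin(x\vartheta_k)$ and singular values $\sqrt{n+1}/(2\sin(\vartheta_k/2))$, where $\vartheta_k=k\pi/(n+1)$.

In both cases $\sigma_k\ge\sqrt{mn}/(\pi k)$. Scaled to have mean square one, the singular vectors $\phi_k$ satisfy $|\phi_k(x)|\le\sqrt2$.

For $q\ge3$, let $F$ have columns $k^{1/q-1/2}\phi_k$. Then $WF/n$ has orthogonal columns of length at least $(\sqrt m/\pi)k^{-1/p}$, so
$$\|WF/n\|_{S_p}^2\ge\frac m{\pi^2}(\ln n)^{3-2/q}.$$

We bound $\|F\|_{2\to q}$ by the frequency-splitting argument of Chemin and Xu [19]. Let $f=Fy$ with $\|y\|_2=1$. For $\lambda>0$, put $K=(\lambda/(2\sqrt q))^q$. By Cauchy–Schwarz, the terms of $f$ with $k\le K$ sum to at most
$$\Big(2\sum_{k\le K}k^{2/q-1}\Big)^{1/2}\le\sqrt q\,K^{1/q}=\lambda/2$$
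in absolute value. Chebyshev's inequality for the remaining terms gives, for uniform $x$,
$$\Pr[|f(x)|>\lambda]\le4\lambda^{-2}\sum_{k>K}y_k^2\,k^{2/q-1}.$$
Integrating against $q\lambda^{q-1}\,d\lambda$ yields
$$\mathbb E|f|^q\le4q\sum_ky_k^2\,k^{2/q-1}\int_0^{2\sqrt q\,k^{1/q}}\lambda^{q-3}\,d\lambda=\frac{(2\sqrt q)^q}{q-2}.$$
Thus $\|F\|_{2\to q}^2\le4q$.

Taking $q=2\ln\ln n\ge3$ gives
$$\mathrm{LB}_q(W)\ge\frac{m\ln^3n}{8e\pi^2\ln\ln n}.$$
Since $8e\pi^2<215$, Theorem 3 gives the lower bound. The strict inequality $\mathcal E_\infty(W)<\mathcal E(W)$ is Theorem 1. ∎
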